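# Finite Horizon Mean Field Games on Networks with a Local Terminal Cost: Sharp Singularities at the Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic mean field games on a network whose terminal cost is an increasing function $G$ of the density. At a vertex with unequal Kirchhoff coefficients, the density should jump and the value function should be continuous, and the terminal condition makes these requirements incompatible. We determine which one gives way for the Hamiltonian $|p|^q$, $q>1$, with unit diffusion, no running coupling, an initial density bounded above and away from zero, and costs such as $G(m)=\kappa\log m$. There is a unique bounded solution. If $q<2$, the terminal density keeps its jump and the terminal value is discontinuous. If $q=2$, both requirements fail, and an explicit relation replaces them. If $q>2$, the jump is erased at the final time, leaving a cusp whose Hölder exponent is exactly $(q-2)/(q-1)$.

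## 1 Introduction and main results

This paper concerns the limits of the theory of finite horizon mean field games (MFGs) on networks due to Achdou, Dao, Ley and Tchou [2]. In the model of Lasry and Lions [13], a Hamilton-Jacobi equation for the value function $v$ is coupled with a Fokker-Planck equation for the density $m$. Stationary MFGs on networks were studied by Camilli and Marchi [5] under vertex conditions that make $m$ continuous. General Kirchhoff conditions were introduced in [1, 2]. Under them, $v$ is continuous, while the one-sided values of $m$ at a vertex have prescribed ratios. Later works treat quasi-stationary games [6], sticky vertices [4] and deterministic games [3].

In [2], the Hamiltonian is globally Lipschitz, faster growth is left for future work, and the terminal cost is taken independent of $m$ for simplicity. On the torus or in a Euclidean domain, local terminal costs $v(\cdot,T)=G(m(\cdot,T))$ are standard; see Porretta [15]. We show that on a network the restriction on the terminal cost is essential. As soon as one vertex prescribes a jump, a strictly increasing local terminal cost leaves no solution in the class of [2] (Proposition 1.2).

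Our main purpose is to describe what happens instead. For the model Hamiltonian $|p|^q$ and every $q>1$, we construct the equilibrium and identify its singularity at the final time (Theorem 1.3). The behavior changes at $q=2$, for the following heuristic reason. To even out the density within distance $r$ of a vertex, agents must move at speed $1/r$ during a time $r^2$. This costs each of them about $r^{(q-2)/(q-1)}$, while the gain is of order one. The effort pays at small scales precisely when $q>2$.

The exponent $(q-2)/(q-1)$ is familiar for superquadratic Hamilton-Jacobi equations; see [7] for stationary problems and [8, 10] for interior parabolic estimates. Those results give no information on $v(\cdot,T)$, which is an arbitrary datum for the Hamilton-Jacobi equation alone. Here its regularity comes from the equilibrium condition. From Cirant [8] we borrow two ideas: to rescale a large Hölder seminorm so that the viscosity becomes small, and to move the endpoint of a long trajectory at little cost. We combine them with exponential barriers that measure how few agents end near a costly point. The case $q=2$ uses the classical Hopf-Cole transform [9] and is related to the Schrödinger problem, considered on metric graphs in [12]. The uniqueness argument and the dual functional of Section 5 go back to [13].

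The rest of this section fixes the setting and states the results. Section 2 collects linear tools. Sections 3 and 4 treat the two equations separately, and Section 5 proves the main theorem. The heat kernel is constructed in Appendix A.

### 1.1 Networks and function spaces

We use the notation of [2]. The network $\Gamma$ is connected, with finitely many vertices $\nu_i$ and finitely many bounded edges $\Gamma_\alpha$, parametrized by arc length. The set $\mathcal A_i$ indexes the edges adjacent to $\nu_i$. We write $d$ for the geodesic distance, $B(x,r)$ for closed balls, $|\Gamma|$ for the total length and $\underline\ell$ for the shortest edge length. The derivative along the edges is $\partial$, and $\partial_\alpha f(\nu_i)=n_{i\alpha}\,\partial f|_{\Gamma_\alpha}(\nu_i)$, with $n_{i\alpha}=\pm1$, is the outward derivative.

We are given numbers $\gamma_{i\alpha}>0$ with $\sum_{\alpha\in\mathcal A_i}\gamma_{i\alpha}=1$. The *Kirchhoff condition* and the *jump condition* at $\nu_i$ are
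$$\sum_{\alpha\in\mathcal A_i}\gamma_{i\alpha}\,\partial_\alpha f(\nu_i)=0,\tag{1.1}$$
$$\frac{w|_{\Gamma_\alpha}(\nu_i)}{\gamma_{i\alpha}}=\frac{w|_{\Gamma_\beta}(\nu_i)}{\gamma_{i\beta}}\qquad(\alpha,\beta\in\mathcal A_i).\tag{1.2}$$
We call $\nu_i$ **unbalanced** if the numbers $\gamma_{i\alpha}$, $\alpha\in\mathcal A_i$, are not all equal.

We use the following spaces.

- $PC(\Gamma)$ consists of the functions that extend continuously to each closed edge.
- $V$ consists of the continuous functions that are $H^1$ on each edge.
- $W$ consists of the functions that are $H^1$ on each edge and satisfy (1.2) at all vertices.
- $D$ consists of the continuous functions that are $H^2$ on each edge and satisfy (1.1) at all vertices.
- For a compact time interval $J$, $\mathcal S(J)$ consists of the $\phi\in L^2(J;D)\cap W^{1,2}(J;L^2(\Gamma))$ with $\partial\phi$ bounded. It is stable under products and under composition with smooth functions.

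Let $\varphi>0$ be affine on each edge, with $\varphi|_{\Gamma_\alpha}(\nu_i)=\gamma_{i\alpha}$. Then $w\in PC(\Gamma)$ satisfies (1.2) at all vertices if and only if $w/\varphi$ is continuous.

On each edge, $d(\cdot,y)$ has at most four affine pieces, of slope $\pm1$. Hence
$$\rho_{y,r}:=e^{-d(\cdot,y)/r}\quad\text{satisfies}\quad\int_\Gamma\rho_{y,r}\le Cr,\tag{1.3}$$
where $C$ depends only on the number of edges.

### 1.2 The MFG system with a local terminal cost

Let $q>1$, and set
$$H(p)=|p|^q,\qquad q'=\frac q{q-1},\qquad a=2-q'=\frac{q-2}{q-1}.$$
The Lagrangian $L(\xi)=\sup_p(p\xi-H(p))$ is a positive multiple of $|\xi|^{q'}$. We consider
$$\begin{cases}
-\partial_tv-\partial^2v+H(\partial v)=0&\text{in the edges},\ 0<t<T,\\
\partial_tm-\partial^2m-\partial\big(mH'(\partial v)\big)=0&\text{in the edges},\ 0<t<T,\\
v\text{ is continuous and satisfies (1.1)},\quad m\text{ satisfies (1.2)}&\text{at each }\nu_i,\ 0<t<T,\\
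\sum_{\alpha\in\mathcal A_i}n_{i\alpha}\big(\partial m+mH'(\partial v)\big)|_{\Gamma_\alpha}=0&\text{at each }\nu_i,\ 0<t<T,\\
v(\cdot,T)=G(m(\cdot,T)),\qquad m(\cdot,0)=m_0.
\end{cases}\tag{1.4}$$

### 1.3 Assumptions and main results

**Running assumptions (A).**

- (Initial datum) $m_0$ is a probability density, bounded above and away from zero.
- (Terminal cost) $G\in C^1(0,\infty)$, and $mG'(m)\ge\kappa$ for some $\kappa>0$. If $q<2$, we also assume that $mG'(m)$ is bounded.

Thus $\Phi=G^{-1}$ maps $\mathbb R$ onto $(0,\infty)$, and $\log\Phi$ is $\kappa^{-1}$-Lipschitz.

**Definition 1.1.** A *bounded solution* of (1.4) is a pair $v,m\in L^\infty(\Gamma\times(0,T))$ with the following properties.

1. For every $T'<T$, $v\in\mathcal S([0,T'])$ solves the first equation a.e., and $m$ is the weak solution on $[0,T']$ of the Fokker-Planck problem (3.1) below with $b=H'(\partial v)$.
2. As $t\to T$, $v(\cdot,t)\to v_T$ in $L^1(\Gamma)$ and $m(\cdot,t)\to m_T$ weakly-$*$ in $L^\infty(\Gamma)$, where $m_T>0$ and $v_T=G(m_T)$ a.e.

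We first record the obstruction in the setting of [2]. There the diffusion coefficients $\mu_\alpha>0$ are arbitrary, the Hamiltonian is globally Lipschitz in $p$, a running coupling is allowed, and solutions satisfy $v\in C([0,T];V)$.

**Proposition 1.2.** *Assume the hypotheses (H) of [2], with $m_0$ as in (A), and suppose that some vertex is unbalanced. If $G$ is continuous and injective on $(0,\infty)$, no weak solution in the sense of [2, Definition 1.10] satisfies $v(\cdot,T)=G(m(\cdot,T))$.*

Our main result is the following.

**Theorem 1.3.** *Let $q>1$ and $T>0$, and assume (A).*

*(i) (Existence and uniqueness) System (1.4) has a unique bounded solution. Moreover, $m_T\in PC(\Gamma)$ and $\inf m_T>0$.*

*(ii) (Subquadratic case) If $q<2$, then $m_T$ satisfies (1.2) at every vertex. Hence $v_T$ is discontinuous at every unbalanced vertex.*

*(iii) (Quadratic case) If $q=2$, then $m_Te^{G(m_T)}$ satisfies (1.2) at every vertex. Hence, at every unbalanced vertex, $v_T$ is discontinuous and $m_T$ violates (1.2).*

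*(iv) (Superquadratic case) If $q>2$, then $v_T$ and $m_T$ are Hölder continuous with exponent $a$ on all of $\Gamma$, including across the vertices. At every unbalanced vertex $\nu_i$, there are $c,C>0$ such that, for all small $r>0$,*
$$c\,r^a\le\max_{B(\nu_i,r)}|v_T-v_T(\nu_i)|\le C\,r^a,\tag{1.5}$$
*and the same holds for $m_T$. If such a vertex exists, then for all $t$ close to $T$,*
$$c\,(T-t)^{-\frac1{2(q-1)}}\le\|\partial v(\cdot,t)\|_{L^\infty(\Gamma)}\le C\,(T-t)^{-\frac1{2(q-1)}}.\tag{1.6}$$

For $G(m)=\kappa\log m$, the theorem gives
$$\frac{m_T|_{\Gamma_\alpha}(\nu_i)}{m_T|_{\Gamma_\beta}(\nu_i)}=
\begin{cases}\gamma_{i\alpha}/\gamma_{i\beta}&\text{if }q<2,\\
(\gamma_{i\alpha}/\gamma_{i\beta})^{1/(1+\kappa)}&\text{if }q=2,\\
1&\text{if }q>2.\end{cases}$$
At every time $0<t<T$, the corresponding ratio is $\gamma_{i\alpha}/\gamma_{i\beta}$. So for $q>2$, an arbitrarily weak aversion to crowding removes the whole jump, but only at the last instant.

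**Remark 1.4.** If a vertex is unbalanced, then $\partial v$ is unbounded for every $q>1$ and all data satisfying (A). Also, $v_T\notin V$ when $q\le3$, because functions in $V$ have oscillation $o(r^{1/2})$ on $B(\nu_i,r)$. We do not decide whether $v_T\in V$ for $q>3$. By contrast, if no vertex is unbalanced and $m_0$ is constant, the solution is constant.

**Remark 1.5.** For $q\ge2$, the conclusions also hold for $G(m)=\Lambda m^\theta$, with $\theta>0$ and $\Lambda$ large. Indeed, continue $G$ logarithmically below $1/(2|\Gamma|)$, so that (A) holds with $\kappa=1$. The proofs of Propositions 5.2 and 5.3 bound the oscillation of $v_T$ independently of $\Lambda$. Since $\sup m_T\ge1/|\Gamma|$, the modified range is not reached when $\Lambda$ is large. Uniqueness uses only the monotonicity of $G$.

## 2 Preliminary: the heat equation on the network with general Kirchhoff conditions

We use the following comparison principle. Let $F(x,s,p)$ be measurable in $(x,s)$ and locally Lipschitz in $p$, uniformly in $(x,s)$. If $\phi_1,\phi_2\in\mathcal S([s_1,s_2])$ are a subsolution and a supersolution of
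$$\partial_s\phi-\partial^2\phi+F(x,s,\partial\phi)=0,$$
and $\phi_1\le\phi_2$ at time $s_1$, then $\phi_1\le\phi_2$ throughout. As in [2, Proposition 4.3], this follows by testing with $\varphi(\phi_1-\phi_2)^+$ and applying Gronwall's lemma.

Let $P_s$ be the semigroup of the heat equation with continuity and (1.1) at the vertices [2, Theorem 2.4], and let $P_s^*$ be its adjoint. The next lemma is proved in Appendix A.

**Lemma 2.1.** *We have $P_sf(x)=\int_\Gamma k_s(x,y)f(y)\,dy$, where $k_s$ is smooth and positive on each product of closed edges, and $\partial_sk=\partial_x^2k=\partial_y^2k$. In the variable $y$, the kernel satisfies (1.2), and its outward derivatives at each vertex sum to zero. For $j+l\le2$ and $0<s\le T+2$,*
$$|\partial_x^j\partial_y^lk_s(x,y)|\le Cs^{-(1+j+l)/2}e^{-d(x,y)^2/(6s)}.\tag{2.1}$$

We also need a local smoothing operator. Let $0<\eta\le\underline\ell/8$, and identify an edge with $[0,\ell]$. Let $\pi:\mathbb R\to[0,\ell]$ equal $0$ on $(-\infty,2\eta]$, equal $\ell$ on $[\ell-2\eta,\infty)$, and be affine in between. Its slope is at most $1+8\eta/\underline\ell$. For $f\in C(\Gamma)$, define on this edge
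$$R_\eta f=(f\circ\pi)*\chi_\eta,$$
where $\chi_\eta$ is a standard mollifier supported in $(-\eta,\eta)$. Near each vertex, $R_\eta f$ equals the constant $f(\nu_i)$. Thus $R_\eta f\in D$, and
$$|R_\eta f-f|+\eta|\partial R_\eta f|+\eta^2|\partial^2R_\eta f|\le C\sup_{d(x,y)\le3\eta}|f(x)-f(y)|.\tag{2.2}$$

## 3 The Fokker-Planck equation

For $b\in L^\infty(\Gamma\times(0,T))$, a weak solution is a function $m\in L^2(0,T;W)\cap C([0,T];L^2(\Gamma))$, with $\partial_tm\in L^2(0,T;V')$, such that
$$\langle\partial_tm,f\rangle+\int_\Gamma(\partial m+bm)\,\partial f=0\quad\text{for all }f\in V\text{ and a.e. }t,\qquad m(\cdot,0)=m_0.\tag{3.1}$$
By [2, Theorem 3.2, Remark 3.3 and Lemma 3.4], it exists, is unique, and is a probability density at all times. If uniformly bounded drifts converge in $L^2$, the solutions converge in $L^2(0,T;W)\cap C([0,T];L^2(\Gamma))$.

We write $s=T-t$ for the remaining time, and set
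$$\mathcal L=\partial_s-\partial^2+b(\cdot,T-s)\,\partial.$$
For $\phi\in\mathcal S(J)$, conditions (1.1) and (1.2) cancel the vertex terms in an integration by parts. Hence
$$\frac d{ds}\int_\Gamma\phi(\cdot,s)\,m(\cdot,T-s)=\int_\Gamma(\mathcal L\phi)(\cdot,s)\,m(\cdot,T-s).\tag{3.2}$$
Taking solutions of the heat equation for $\phi$ gives Duhamel's formula:
$$m(y,t)=P^*_{t-t_0}m(\cdot,t_0)(y)-\int_{t_0}^t\!\int_\Gamma\partial_xk_{t-t'}(x,y)\,(bm)(x,t')\,dx\,dt'.\tag{3.3}$$

**Lemma 3.1.** *Let $b$ be bounded and let $m_0$ be as in (A). Then $m$ is bounded, and $m/\varphi$ is continuous and positive on $\Gamma\times(0,T]$.*

*Suppose moreover that $\sigma>2$, $A\ge1$, and*
$$\int_J\int_\Gamma\rho_{y,r}|b|^\sigma\le Ar\tag{3.4}$$
*for all $y\in\Gamma$, all $r\le\sqrt T$ and all intervals $J\subset[0,T]$ of length at most $r^2$. Then*
$$\exp(-CA^{2/\sigma})\le m\le CA^{1/(\sigma-2)},\tag{3.5}$$
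*with $C$ independent of $b$ and $A$. The function $m(\cdot,T)/\varphi$ has a modulus of continuity that depends on $b$ only through $A$.*

*Proof of Lemma 3.1.* Since $\|\partial_xk_s(\cdot,y)\|_{L^2}\le Cs^{-3/4}$, formula (3.3) with $t_0=0$ shows that $m$ is bounded. Stopping its time integral at $t-\delta$ makes an error $O(\sqrt\delta)$ and gives a function whose quotient by $\varphi$ is continuous for $t>0$. So $m/\varphi$ is continuous. Every bounded drift satisfies (3.4) for some $A$, so positivity will follow from (3.5).

By (1.3), (3.4) and Hölder's inequality,
$$\int_J\int_\Gamma\rho_{y,r}|b|^j\le CA^{j/\sigma}r^{3-2j/\sigma},\qquad j=1,2.$$
Split the time integrals below according to $4^{-l-1}r^2\le t-t'\le4^{-l}r^2$, $l\ge0$. Since $\sigma>2$, the resulting series converge, and
$$\int_{(t-r^2)^+}^t\int_\Gamma\frac{e^{-d(x,y)^2/(6(t-t'))}}{(t-t')^{(3-j)/2}}\,|b(x,t')|^j\,dx\,dt'\le C\big(A^{1/\sigma}r^{1-2/\sigma}\big)^j.\tag{3.6}$$

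*Upper bound and modulus of continuity.* Formula (3.3) with $t_0=(t-r^2)^+$ gives
$$\|m\|_\infty\le C\|m_0\|_\infty+C/r+CA^{1/\sigma}r^{1-2/\sigma}\|m\|_\infty.$$
Taking $r=cA^{-1/(\sigma-2)}$ with $c$ small proves the upper bound. The same formula shows that $m(\cdot,T)/\varphi$ is within $C_Ar^{1-2/\sigma}$ of $\varphi^{-1}P^*_{r^2}m(\cdot,T-r^2)$, which is $C_A/r$-Lipschitz. This gives the modulus of continuity.

*Lower bound.* In the spirit of Nash [14], we integrate a logarithm against the kernel. Fix $(y,t)$ and $\delta>0$, and put
$$n=m+\delta\varphi,\qquad Y=\partial n/n,\qquad k(x,t')=k_{t-t'}(y,x).$$
Then $n$ solves the equation in (3.1) with drift $\tilde b=(bm-\delta\,\partial\varphi)/n$, and $|\tilde b|\le|b|+C$. Both $k/n$ and $\log(n/\varphi)$ take values in $V$. Testing the equation for $n$ with the first, and the equation for $k$ with the second, we find
$$\begin{aligned}
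\frac d{dt'}\int_\Gamma k\log\frac n\varphi&=-\int_\Gamma\partial k\,\Big(\tilde b+\frac{\partial\varphi}\varphi\Big)+\int_\Gamma k\,(Y^2+\tilde bY)\\
&\ge-\int_\Gamma|\partial k|\,(|b|+C)-\frac14\int_\Gamma k\,(|b|+C)^2.
\end{aligned}$$
Integrate over $(0,t)$ and use (3.6). This yields
$$\log(n/\varphi)(y,t)\ge\inf\log(m_0/\varphi)-CA^{2/\sigma}.$$
Letting $\delta\to0$ concludes the proof. ∎

*Proof of Proposition 1.2.* Under the hypotheses of [2], the drift is bounded. On each edge, divide lengths by $\sqrt{\mu_\alpha}$ and multiply $m$ by $\sqrt{\mu_\alpha}$. The Fokker-Planck problem becomes (3.1), with coefficients proportional to $\sqrt{\mu_\alpha}\,\gamma_{i\alpha}$.

Apply Lemma 3.1 and undo this change. Then $m(\cdot,T)$ belongs to $PC(\Gamma)$, is positive, and satisfies (1.2). Its one-sided values at an unbalanced vertex are therefore not all equal, and $G(m(\cdot,T))\notin V$. ∎

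## 4 The Hamilton-Jacobi equation

For $u(\cdot,s)=v(\cdot,T-s)$, the problem reads
$$E[u]:=\partial_su-\partial^2u+H(\partial u)=0,\qquad u(\cdot,s)\in D,\qquad u(\cdot,0)=g.\tag{4.1}$$
From now on, $\mathcal L=\partial_s-\partial^2+H'(\partial u)\,\partial$. For every $f\in\mathcal S(J)$,
$$\mathcal L(u-f)+E[f]=H(\partial f)-H(\partial u)-H'(\partial u)(\partial f-\partial u)\ge0.\tag{4.2}$$
Equality holds only where $\partial f=\partial u$. If $q>2$, the middle expression is at least $c_1|\partial(u-f)|^q$, where $c_1=c_1(q)>0$.

Suppose that $H$ is replaced by a convex, globally Lipschitz $C^1$ function. Then [2, Theorem 4.2 and Lemma 4.4] give, for $g\in V$, a unique solution in $L^2(0,T;D)\cap C([0,T];V)\cap W^{1,2}(0,T;L^2(\Gamma))$. It depends continuously on $g\in V$ in that space.

### 4.1 Existence and uniqueness for the Hamilton-Jacobi equation

**Lemma 4.1.** *If $M\ge0$ and $f\in D$ satisfies $\partial^2f\ge|\partial f|^q-M$, then $\|\partial f\|_\infty^q\le C(1+M)$.*

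*Proof of Lemma 4.1.* Let $p_0=C_0(1+M)^{1/q}$. Choose $C_0$ so large that $p_0^q\ge2M$ and the solution of $p'=p^q/2$, $p(0)=p_0$, blows up before $\underline\ell$.

Orient an edge away from one of its endpoints. Then $p=\partial f$ satisfies $p'\ge|p|^q/2$ wherever $|p|\ge p_0$. Since $p$ is bounded, $p(0)<p_0$. This holds for all edges at that vertex, so (1.1) gives $|p(0)|\le p_1:=p_0/\min\gamma_{i\alpha}$.

Thus $|p|\le p_1$ at both ends of every edge. As $p$ increases wherever $|p|\ge p_0$, the same bound holds inside. ∎

**Theorem 4.2.** *If $g$ is Lipschitz, (4.1) has a unique solution that belongs to $\mathcal S([0,S])$ for all $S>0$. It satisfies $\min g\le u\le\max g$, and the map $g\mapsto u$ does not increase uniform distances. For every $s>0$,*
$$M(s):=\|\partial_su\|_{L^\infty(\Gamma\times(s,\infty))}<\infty.$$

*Proof of Theorem 4.2.* Uniqueness, the bounds on $u$ and the contraction property follow from comparison.

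Let $g$ be $N$-Lipschitz, $N\ge1$. By (2.1) and the identity
$$\partial P_sg(x)=\int_\Gamma\partial_xk_s(x,y)\,(g(y)-g(x))\,dy,\tag{4.3}$$
we have $\|\partial P_sg\|_\infty\le C_0N$ for $s\le1$. Set $n=2C_0N$, continue $H$ affinely outside $[-n,n]$, and solve the modified problem. As in Lemma 3.1, Duhamel's formula shows that $X=\sup_{s\le s_0}\|\partial u(\cdot,s)\|_\infty$ is finite, and that
$$X\le C_0N+C\sqrt{s_0}\,H'(n)X.$$
For a small $s_0=s_0(N)$ we get $X\le n$. Hence $u$ solves (4.1) on $[0,s_0]$.

As long as the solution exists, $w_h=(u(\cdot,\cdot+h)-u)/h$ satisfies
$$\partial_sw_h-\partial^2w_h+b_h\,\partial w_h=0,\tag{4.4}$$
where $b_h$ is an average of $H'$ between two values of $\partial u$. For small $h$, the functions $w_h$ are bounded in $L^2(\Gamma\times(0,s_0/2))$. The energy estimate, obtained by testing with $\varphi w_h$, then bounds them in $L^2(s/2,s;V)$ for each $s\le s_0/2$.

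Since $V\subset L^\infty(\Gamma)$, comparison with constants gives $|w_h|\le C(s,g)$ at all times after $s$. By Lemma 4.1, $\partial u$ is bounded independently of the interval of existence. The local construction can therefore be repeated indefinitely, and $M(s)<\infty$. ∎

### 4.2 Regularity for the Hamilton-Jacobi equation

If $f\in D$ has a bounded second derivative, comparison gives
$$|u(\cdot,s)-f|\le\|g-f\|_\infty+s\,\|E[f]\|_\infty.\tag{4.5}$$
Consider the condition
$$\|u(\cdot,s)-g\|_\infty\le A\tau^{a/2}\qquad\text{for }0\le s\le\tau\le1,\ \tau>0.\tag{4.6}$$
For $q\le2$ it holds with $A=\operatorname{osc}g$, because $a\le0$. For $q>2$ it holds with $A$ controlled by the Hölder seminorm $[g]_a$. To see this, apply (4.5) with $f=R_\eta g$ and $\eta=\underline\ell\sqrt\tau/8$, and use $(a-1)q=a-2$.

**Theorem 4.3.** *If $g$ is Lipschitz and (4.6) holds, then for $0<s\le T$,*
$$|\partial_su|+|\partial u|^q+|\partial^2u|\le C_As^{-q'/2},\qquad|H'(\partial u)|\le C_As^{-1/2}.\tag{4.7}$$
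*The constant does not depend on the Lipschitz constant of $g$.*

*Proof of Theorem 4.3.* We may assume $A\ge1$. By Lemma 4.1 and the equation, it suffices to bound $M(s)$.

Fix $s>0$ and $\tau\le1$, and put $s_2=s+2\tau$. By contraction and (4.6), $|\int_s^{s'}w_h|\le A\tau^{a/2}$ for $s\le s'\le s+\tau$. An integration by parts in $s'$, together with (2.1), gives
$$\Big\|\frac1\tau\int_s^{s+\tau}P_{s_2-s'}w_h(\cdot,s')\,ds'\Big\|_\infty\le C_1A\tau^{-q'/2},\tag{4.8}$$
with $C_1\ge1$. Set $M_0=2C_1A$, and let $M\ge M_0$ satisfy $M>M(s)$. Choose $\tau=(M_0/M)^{2/q'}$, so that the right side of (4.8) is $M/2$. After time $s$, Lemma 4.1 gives $|b_h|\le\bar b:=CM^{1/q'}$. In particular, $\bar b^2\tau\le C_A$.

By (4.4), the functions $z=\sqrt{M\pm w_h}$ satisfy
$$\partial_sz-\partial^2z=\frac{|\partial z|^2}z-b_h\,\partial z\ge-\frac{\bar b^2}4z.$$
For $s\le s'\le s+\tau$, comparison therefore gives
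$$z(\cdot,s_2)\ge e^{-C_A}P_{s_2-s'}z(\cdot,s')\ge\frac{e^{-C_A}}{\sqrt{2M}}\,P_{s_2-s'}\big(M\pm w_h(\cdot,s')\big).$$
Average in $s'$ and use (4.8). We obtain $M\pm w_h(\cdot,s_2)\ge2\theta M$, with $\theta=\theta(A)\in(0,1/2)$. By comparison with constants, we have proved that for $M\ge M_0$,
$$M(s)<M\quad\Longrightarrow\quad M\big(s+2(M_0/M)^{2/q'}\big)<(1-\theta)M.$$

Apply this along the levels $M_j=M_0(1-\theta)^{-j}$, starting from an arbitrarily small time and a sufficiently high level. The time steps form a geometric series. So $M(s)\le M_j$ whenever $s>C_AM_j^{-2/q'}$, which proves (4.7). ∎

We finish with a local integral estimate.

**Lemma 4.4.** *Let $u\in\mathcal S(J)$ solve $E[u]=0$, where $|J|\le\Lambda r^2$, $\Lambda\ge1$ and $r\le\sqrt T$. For all $y\in\Gamma$ and $\bar u\in\mathbb R$,*
$$\int_J\int_\Gamma\rho_{y,r}|\partial u|^q\le C\Lambda r\,\sup_{\Gamma\times J}\big(\sqrt{\rho_{y,r}}\,|u-\bar u|\big).$$

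*Proof of Lemma 4.4.* Denote the supremum by $\Omega$, and test the equation with $w=\varphi\rho_{y,r}\in W$. By (1.3), the time derivative contributes at most $Cr\Omega$.

In $\int_\Gamma\partial w\,\partial(u-\bar u)$, integrate by parts on each interval where $d(\cdot,y)$ is affine. There are boundedly many such intervals, and on them $|\partial^jw|\le Cr^{-j}\rho_{y,r}$ for $j=1,2$. The result, including the endpoint terms, is at most $C\Omega/r$ in absolute value. Integrating over $J$ proves the lemma. ∎

## 5 Existence, uniqueness and terminal behavior for the MFG system (Proof of Theorem 1.3)

### 5.1 Approximation by Lipschitz terminal values

Let $\mathcal K_N$ be the set of $N$-Lipschitz functions on $\Gamma$. For $g\in\mathcal K_N$, let $u_g$ solve (4.1), and let $m_g$ solve (3.1) with $b(\cdot,t)=H'(\partial u_g(\cdot,T-t))$. We relax the terminal condition $m_g(\cdot,T)=\Phi(g)$ to a variational inequality.

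**Lemma 5.1.** *For each $N\ge1$ there is $g\in\mathcal K_N$ such that*
$$\int_\Gamma\big(m_g(\cdot,T)-\Phi(g)\big)(\tilde g-g)\le0\qquad\text{for all }\tilde g\in\mathcal K_N.\tag{5.1}$$

*Proof of Lemma 5.1.* Let $\Psi'=\Phi$, and set
$$\mathcal J(g)=\int_\Gamma m_0\,u_g(\cdot,T)-\int_\Gamma\Psi(g).$$
This functional is continuous in the uniform norm. Since $u_g\le\max g$, $\Phi(-\infty)=0$ and $\Phi(+\infty)=\infty$, it tends to $-\infty$ as $\|g\|_\infty\to\infty$ in $\mathcal K_N$. By the Arzelà-Ascoli theorem it has a maximizer $g$.

Put $g_\theta=g+\theta(\tilde g-g)$ for $0<\theta\le1$. Apply (3.2) and (4.2) with $u=u_{g_\theta}$ and $f=u_g$, and use the convexity of $\Psi$. This gives
$$0\le\mathcal J(g)-\mathcal J(g_\theta)\le\int_\Gamma\big(m_{g_\theta}(\cdot,T)-\Phi(g_\theta)\big)(g-g_\theta).$$
The short-time bound in the proof of Theorem 4.2, together with Theorem 4.3, bounds $\partial u_{g_\theta}$ in terms of $N$. So all the $u_{g_\theta}$ solve one problem with a truncated Hamiltonian. By the stability results recalled above, $m_{g_\theta}(\cdot,T)\to m_g(\cdot,T)$ in $L^2(\Gamma)$. Dividing by $\theta$ and letting $\theta\to0$ gives (5.1). ∎

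We denote these functions by $g_N,u_N,m_N$. Taking $\tilde g=g_N\pm1$ shows that $\int_\Gamma\Phi(g_N)=1$. Thus $g_N$ takes the value $G(1/|\Gamma|)$, and a bound on its oscillation is a bound on $\|g_N\|_\infty$.

### 5.2 Uniform estimates

For $q\le2$, set
$$\vartheta=\begin{cases}0&\text{if }q<2,\\1&\text{if }q=2,\end{cases}\qquad\Theta(z)=e^{\vartheta z}\Phi(z),\qquad\psi_N=e^{\vartheta g_N}m_N(\cdot,T).$$

**Proposition 5.2.** *If $q\le2$, then $g_N$, $m_N$ and $\log\psi_N$ are uniformly bounded, and the functions $\psi_N/\varphi$ are equicontinuous on $\Gamma$.*

*Proof of Proposition 5.2.* Inequality (5.1) reads
$$\int_\Gamma e^{-\vartheta g_N}\big(\psi_N-\Theta(g_N)\big)(\tilde g-g_N)\le0.\tag{5.2}$$
Taking $\tilde g=\min(g_N,z)$ with $z<\max g_N$ gives $\Theta(z)\le\sup\psi_N$. The symmetric choice gives a lower bound. Hence
$$\inf\psi_N\le\Theta(g_N)\le\sup\psi_N.\tag{5.3}$$

If $q<2$, Lemma 4.4 gives (3.4) with $\sigma=q'>2$ and $A=C(1+\operatorname{osc}g_N)$. By (5.3), (3.5) and the boundedness of $mG'(m)$,
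$$\operatorname{osc}g_N\le C\log\frac{\sup\psi_N}{\inf\psi_N}\le C(1+\operatorname{osc}g_N)^{2/q'}.$$
Since $2/q'<1$, the oscillation is bounded. Lemma 3.1 gives the other assertions.

If $q=2$, then $e^{-u_N(\cdot,s)}=P_se^{-g_N}$. Consequently, $\mathcal L(e^{u_N}z)=0$ for every solution $z$ of the heat equation. By (3.2),
$$e^{u_N(\cdot,T-t)}m_N(\cdot,t)=P_t^*\big(m_0e^{u_N(\cdot,T)}\big).\tag{5.4}$$
As $k_T$ is bounded above and away from zero, $\sup\psi_N\le C\inf\psi_N$. Then (5.3) gives $\operatorname{osc}g_N\le\log C$. The other assertions follow from (5.4) and Lemma 2.1. ∎

The next estimate is the central step.

**Proposition 5.3.** *If $q>2$, then $[g_N]_a\le K_0$, where $K_0$ depends only on $\Gamma$, $(\gamma_{i\alpha})$, $q$, $T$ and $\kappa$.*

*Proof of Proposition 5.3.* Drop the index $N$, and suppose that $K=[g]_a$ is large. In this proof, constants depend only on the listed data, and $o(1)$ denotes a quantity that tends to zero uniformly as $K\to\infty$.

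Since $g$ is Lipschitz, the seminorm is attained: there are $x_0,y_0$ with
$$g(x_0)-g(y_0)=Kr^a=:\omega,\qquad r=d(x_0,y_0)>0.$$
We show that very few agents end near $x_0$, whereas (5.1) requires many to do so.

*Step 1: change of units.* Put $n=\Phi(g)$ and $n_0=n(x_0)$. Subtract $g(x_0)$ from $g$ and $u$. Then measure lengths in units of $r$, values in units of $\omega$, and times in units of $r^2K^{1-q}$. We keep the same letters; the functions $m$ and $n$ are only composed with the change of variables. Now
$$E[f]=\partial_sf-\varepsilon\partial^2f+H(\partial f),\qquad\mathcal L=\partial_s-\varepsilon\partial^2+H'(\partial u)\,\partial,\qquad\varepsilon=K^{1-q},$$
and (3.2), (4.2) and (4.5) keep their form. With $d_0=d(\cdot,x_0)$, we have
$$g(x_0)=0,\quad g(y_0)=-1,\quad d_0(y_0)=1,\quad[g]_a=1.$$
Since $\log\Phi$ is Lipschitz, there is $C_2\ge1$ such that
$$|\log(n/n_0)|\le C_2K(1+d_0).\tag{5.5}$$

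All edges now have length at least $\ell_0=\underline\ell/\operatorname{diam}\Gamma$, where the diameter is the original one. The unit of slope $\omega/r$ is at least $(\operatorname{diam}\Gamma)^{a-1}$. Hence Lemma 4.1 holds, with a uniform constant, for the inequality $\varepsilon\partial^2f\ge|\partial f|^q-M$. The Lipschitz constant allowed in (5.1) becomes $Nr/\omega\ge1$.

Write $m^s$ for the density when the remaining time is $s$. Thus $m^0$ is the terminal density, and any fixed $s$ lies within the horizon when $K$ is large.

Choose $\theta_0>0$ with $L'(2\theta_0)\le1/2$, and let $c_2=L(\theta_0)/\theta_0$. Since $a<1$, we can fix $S\ge1/\theta_0$ such that
$$\xi^a+\tfrac12\le\tfrac12c_2\,\xi\qquad\text{for all }\xi\ge\theta_0S.\tag{5.6}$$

*Step 2: an upper bound on the value.* We claim that
$$u(x,S)\le g(y)+S\,L\big(d(x,y)/S\big)+o(1)\qquad\text{for all }x,y.\tag{5.7}$$
Fix a small $\delta>0$, and let $u^\delta$ be the solution with datum $R_\delta g$. Then $|u-u^\delta|\le C\delta^a$. By (4.5) and contraction, $|\partial_su^\delta|\le C_\delta$. By Lemma 4.1, also $|\partial u^\delta|\le C_\delta$.

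Let $\eta=\sqrt\varepsilon$, and suppose first that $d(x,y)\ge\eta$. Parametrize a shortest path from $y$ to $x$ by arc length $\xi$, and set
$$\theta=\frac{d(x,y)-\eta}S,\qquad I(s)=\frac1\eta\int_{\theta s}^{\theta s+\eta}u^\delta(\xi,s)\,d\xi.$$
For large $K$, the interval of integration contains at most one vertex. So the average of $\varepsilon\partial^2u^\delta$ over it is at most $C_\delta\varepsilon/\eta$. Since $\theta p-H(p)\le L(\theta)$, we get $I'\le L(\theta)+C_\delta\varepsilon/\eta$. It follows that
$$u(x,S)\le g(y)+SL(\theta)+C\delta^a+C_\delta\sqrt\varepsilon.$$
If $d(x,y)<\eta$, apply this with $y$ replaced by a point at distance $\eta$ from $x$. Choosing first $\delta$ small and then $K$ large proves (5.7).

*Step 3: few agents end near $x_0$.* Define
$$F(x,s)=\max_{0\le p\le1}\big(p\,d_0(x)-sp^q\big),\qquad f(\cdot,s)=R_{\sqrt\varepsilon}F(\cdot,s).$$
The function $F$ is $1$-Lipschitz in each variable and nonincreasing in $s$. It satisfies $F(\cdot,0)=d_0$ and $\partial_sF+H(\partial F)\le0$ a.e. The bound on the slope of $\pi$, Jensen's inequality and (2.2) give
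$$|f-F|\le C\sqrt\varepsilon,\qquad E[f]\le C\sqrt\varepsilon.$$

Where $d_0\le\theta_0S$, we have $F(\cdot,S)=SL(d_0/S)$. There, (5.7) with $y=y_0$ gives
$$u(\cdot,S)\le-1+SL\big((d_0+1)/S\big)+o(1)\le F(\cdot,S)-\tfrac12+o(1).$$
Where $d_0\ge\theta_0S$, convexity in $d_0$ gives $F(\cdot,S)\ge c_2d_0$. There, (5.7) with $y=x$ and (5.6) give
$$u(\cdot,S)\le d_0^a+o(1)\le F(\cdot,S)-\tfrac12-\tfrac12c_2d_0+o(1).$$
Hence, with $c_3=\min\{c_2/2,\,1/(8\theta_0S)\}$ and $K$ large,
$$(u-f)(\cdot,S)\le-\tfrac13-c_3d_0.\tag{5.8}$$

Set
$$\lambda=K^{q/2},\qquad\phi=\exp\Big(\lambda\Big(u-f+\frac s{12S}\Big)\Big).$$
Because $q>2$, we have $\varepsilon\lambda\to0$ and $\lambda/K\to\infty$. Writing $p=\partial(u-f)$, we deduce from (4.2) that
$$\frac{\mathcal L\phi}{\lambda\phi}\ge c_1|p|^q-\varepsilon\lambda p^2-C\sqrt\varepsilon+\frac1{12S}\ge0$$
for large $K$. On the set $Z=\{g\ge d_0-1/16\}$, we have $\phi(\cdot,0)\ge e^{-\lambda/8}$. By (5.8), $\phi(\cdot,S)\le e^{-\lambda/4-c_3\lambda d_0}$. Therefore (3.2) yields
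$$\int_Zm^0\le e^{-\lambda/8}\int_\Gamma e^{-c_3\lambda d_0}\,m^S.\tag{5.9}$$

*Step 4: return to the final time.* Let $\lambda_1=2C_2K$ and $f_1=R_{\ell_0/8}(g-d_0)$. By (2.2), $E[f_1]\le C_3$ for some constant $C_3$. Inequality (4.5), applied to $R_{\ell_0/8}g$, gives $|u-g|\le C$ on $[0,S]$. Hence $|u-f_1-d_0|\le C$ there.

By (4.2), the function $\phi_1=\exp(-\lambda_1(u-f_1+C_3s))$ satisfies $\mathcal L\phi_1\le0$. Thus
$$\int_\Gamma e^{-\lambda_1d_0}\,m^S\le e^{CK}\int_\Gamma e^{-\lambda_1d_0}\,m^0.\tag{5.10}$$

*Step 5: use of the variational inequality.* First take $\tilde g=\min(g,d_0-1/16)$ in (5.1). The function $\zeta=g-\tilde g$ vanishes outside $Z$ and satisfies $0\le\zeta\le2$. It is at least $1/32$ on a ball $B(x_0,c)$. Since $\int\zeta m^0\ge\int\zeta n$, estimate (5.5) gives
$$\int_Zm^0\ge e^{-CK}n_0.\tag{5.11}$$

Next, for any $x_1\in\Gamma$, take $\tilde g=\max\big(g,\,g(x_1)+2-d(\cdot,x_1)\big)$. Since $[g]_a=1$, the function $\tilde g-g$ lies between $0$ and $3$. It vanishes outside $B(x_1,C)$ and is at least $1/2$ on $B(x_1,1/2)$. Therefore
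$$\int_{B(x_1,1/2)}m^0\le6\int_{B(x_1,C)}n.$$
Multiply by $e^{-\lambda_1d_0(x_1)}$ and integrate in $x_1$. The lengths of these balls are bounded above and away from zero. Fubini's theorem, (5.5) and (1.3) then give
$$\int_\Gamma e^{-\lambda_1d_0}m^0\le e^{CK}\int_\Gamma e^{-\lambda_1d_0}n\le e^{CK}n_0.\tag{5.12}$$

For large $K$ we have $c_3\lambda\ge\lambda_1$. Combining (5.9)–(5.12) gives $K^{q/2}\le CK$. Since $q>2$, this bounds $K$. ∎

### 5.3 Conclusion

*Proof of existence, and of (ii) and (iii), in Theorem 1.3.* By Propositions 5.2 and 5.3, the $u_N$ are uniformly bounded and satisfy (4.6) and (4.7) with uniform constants. Along a subsequence, $u_N\to u$ and $\partial u_N\to\partial u$ uniformly on $\Gamma\times[s,T]$, for every $s>0$. By stability, $m_N\to m$ on every $[0,T']$ with $T'<T$. The function $v(\cdot,t)=u(\cdot,T-t)$ is bounded, and $(v,m)$ has property 1 of Definition 1.1.

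We may assume that $m_N(\cdot,T)$ converges weakly to a probability measure $m_T$. For $\zeta=R_\eta f$ with $f\in C(\Gamma)$, (3.2) and (4.7) give
$$\Big|\int_\Gamma\zeta\,\big(m_N(\cdot,T)-m_N(\cdot,T-s)\big)\Big|\le C_\zeta\sqrt s.$$
Such functions are dense in $C(\Gamma)$, so $m(\cdot,t)\to m_T$ as measures when $t\to T$. This convergence is weak-$*$ in $L^\infty$ once $m$ is known to be bounded.

*The case $q\le2$.* By Proposition 5.2, $m$ is bounded. We may also assume that $\psi_N\to\psi$ uniformly, with $\psi/\varphi$ continuous and positive. Put $g=\Theta^{-1}(\psi)$. For every Lipschitz $\tilde g$ and all large $N$, (5.2) gives
$$c\|g-g_N\|_{L^2}^2\le\int_\Gamma e^{-\vartheta g_N}\big(\Theta(g)-\Theta(g_N)\big)(g-g_N)\le C\|\psi-\psi_N\|_\infty+C\|\tilde g-g\|_{L^1}.$$
Hence $g_N\to g$ in $L^2$, and $m_T=e^{-\vartheta g}\psi=\Phi(g)$.

It remains to check that $u(\cdot,s)\to g$ in $L^1$ as $s\to0$. For $q=2$, this follows from $e^{-u(\cdot,s)}=P_se^{-g}$. For $q<2$, testing (4.1) with $\varphi(u_N-\min g_N)\ge0$ bounds $\partial u_N$ in $L^2(\Gamma\times(0,T))$. By Duhamel's formula,
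$$\|u_N(\cdot,s)-P_sg_N\|_{L^1}\le C\int_0^s\!\int_\Gamma|\partial u_N|^q\le Cs^{1-q/2}.$$
We let $N\to\infty$ and then $s\to0$.

Thus $v_T=g=G(m_T)$, and $m_Te^{\vartheta G(m_T)}=\psi$ satisfies (1.2). Since $G$ is strictly increasing, (ii) and (iii) follow.

*The case $q>2$.* By Proposition 5.3, we may assume that $g_N\to g$ uniformly, with $[g]_a\le K_0$. By (4.6), $u(\cdot,s)\to g$ uniformly as $s\to0$. In the limit, (5.1) holds for all Lipschitz $\tilde g$, hence for all continuous $\tilde g$. Therefore $m_T=\Phi(g)$. We have obtained the terminal condition, the Hölder continuity in (iv), and the upper bounds in (1.5) and (1.6).

To prove that $m$ is bounded, fix $y\in\Gamma$ and $r\le\sqrt T$. Let $h=R_\eta d(\cdot,y)$, with $\eta=\underline\ell r/(8\sqrt T)$. Then
$$|h-d(\cdot,y)|\le Cr,\qquad|\partial h|\le C,\qquad|\partial^2h|\le C/r.$$
Define
$$\phi_+=\exp\Big(\frac h{2r}+C_4\Big(\frac{\sqrt s}r+\frac s{r^2}\Big)\Big),\qquad\phi_-=\exp\Big(-\frac hr-C_4\Big(\frac{\sqrt s}r+\frac s{r^2}\Big)\Big).$$
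By (4.7), there is $C_4$, independent of $y$ and $r$, such that
$$\pm(\partial_s-\partial^2+\tilde b\,\partial)\phi_\pm\ge0\qquad\text{whenever }|\tilde b|\le|H'(\partial u)|.\tag{5.13}$$
Applying (3.2) to $\phi_-$ gives
$$\int_\Gamma\rho_{y,r}\,m(\cdot,T-s)\le C\int_\Gamma\rho_{y,r}\,m_T\le Cr\qquad(0<s\le r^2).$$
Now let $s\le T/2$, $r=\sqrt{2s}$ and $0<\theta<1$. Use (3.3) with $t=T-s$ and $t_0=t-\theta s$. The preceding estimate and (4.7) give
$$m(y,t)\le C\theta^{-1/2}+C\theta^{1/2}\|m\|_{L^\infty(\Gamma\times(0,t))}.$$
The norm on the right is finite for each $t<T$, by Lemma 3.1. Choosing $\theta$ small therefore bounds $m$ uniformly up to time $T$. ∎

*Proof of uniqueness in Theorem 1.3.* Let $(v_1,m_1)$ and $(v_2,m_2)$ be bounded solutions. By (3.2) and (4.2), both
$$\int_\Gamma(v_1-v_2)\,m_1\qquad\text{and}\qquad\int_\Gamma(v_2-v_1)\,m_2$$
are nonincreasing in $t$. Their sum vanishes at $t=0$. As $t\to T$, it tends to
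$$\int_\Gamma\big(G(m_{1,T})-G(m_{2,T})\big)(m_{1,T}-m_{2,T})\ge0.$$
So both are constant.

Since $m_1>0$ by Lemma 3.1, the equality case of (4.2) gives $\partial v_1=\partial v_2$. Uniqueness for (3.1) then gives $m_1=m_2$. Finally, the equations show that $v_1-v_2$ is constant, and the terminal condition makes it zero. ∎

*Proof of the lower bounds in Theorem 1.3 (iv).* Let $q>2$, and suppose that $\gamma_{i\alpha}<\gamma_{i\beta}$. Write $\nu=\nu_i$, $g=v_T$ and $\rho=\rho_{\nu,r}$, where $r$ is small.

*Step 1: erasing the jump has a cost.* Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Define
$$\zeta=\frac1r\,\chi\Big(\frac{d(\cdot,\nu)}r\Big)\Big(\frac{\mathbf 1_{\Gamma_\alpha}}{\gamma_{i\alpha}}-\frac{\mathbf 1_{\Gamma_\beta}}{\gamma_{i\beta}}\Big).$$
Since $m_T$ is continuous and positive, there is $c_0>0$ with $\int\zeta m_T\ge2c_0$ for all small $r$.

Let $\tau=\Lambda r^2$. The function $P_\tau^*m(\cdot,T-\tau)$ satisfies (1.2). Its derivative is at most $C\tau^{-1/2}$ in absolute value, because $m$ is bounded. Hence
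$$\Big|\int_\Gamma\zeta\,P_\tau^*m(\cdot,T-\tau)\Big|\le C\Lambda^{-1/2}\le c_0$$
for a sufficiently large $\Lambda\ge1$, which we now fix. Applying (3.2) to $P_s\zeta$ gives
$$c_0\le C\int_0^\tau\!\int_\Gamma|\partial P_s\zeta|\,|\partial u|^{q-1}.$$

The function $\zeta$ is $Cr^{-2}$-Lipschitz and supported in $B(\nu,r)$. By (4.3) and (2.1), $|\partial P_s\zeta|\le Cr^{-2}\rho$ for $s\le\tau$. Hölder's inequality and (1.3) now yield
$$\int_0^\tau\!\int_\Gamma\rho\,|\partial u|^q\ge c\,r^{(2-3/q)q'}=c\,r^{1+a}.$$
Apply Lemma 4.4 on $[s,\tau]$, with $\bar u=g(\nu)$, and let $s\to0$. We obtain
$$\sup_{\Gamma\times(0,\tau]}\sqrt\rho\,|u-g(\nu)|\ge c\,r^a.\tag{5.14}$$

*Step 2: the cost forces a terminal oscillation.* Set $\Omega(r)=\max_{B(\nu,r)}|g-g(\nu)|$. For $R\ge1$, the Hölder bound on $g$ gives
$$|g-g(\nu)|\le\Omega(Rr)+CR^{-1}r^a\rho^{-1/2}.$$
The functions $\pm(u-g(\nu))$ are annihilated by the operator in (5.13) with $\tilde b=H'(\partial u)/q$. Compare them with $\Omega(Rr)+CR^{-1}r^a\phi_+$, where $y=\nu$. The comparison can be started at a positive time tending to zero, because $u$ is continuous up to $s=0$. It gives
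$$\sup_{\Gamma\times(0,\tau]}\sqrt\rho\,|u-g(\nu)|\le\Omega(Rr)+CR^{-1}r^a,$$
with $C$ independent of $R$ and $r$.

Fix $R$ large. By (5.14), $\Omega(Rr)\ge cr^a/2$ for all small $r$, which proves (1.5). The same estimate holds for $m_T=\Phi(g)$, since $\Phi$ is a $C^1$ diffeomorphism.

*Step 3: the blow-up rate.* Take $r=R'\sqrt s$. By (1.5) and (4.6), for a fixed large $R'$ and all small $s$,
$$r\,\|\partial u(\cdot,s)\|_{L^\infty(B(\nu,r))}\ge cr^a-2As^{a/2}\ge s^{a/2}.$$
Since $(a-1)/2=-1/(2(q-1))$, this is the lower bound in (1.6). ∎

## Appendix A. The heat kernel

We use an expansion over walks, as in Roth [16] and Kostrykin, Potthoff and Schrader [11]. We give the verification because our vertex conditions need not be self-adjoint.

*Proof of Lemma 2.1.* A walk is a path that changes edge or direction only at vertices. Each time it reaches $\nu_i$ along $\Gamma_\alpha$ and leaves along $\Gamma_\beta$, it collects the factor $2\gamma_{i\beta}-\delta_{\alpha\beta}$. Let $w(\mathfrak c)$ be the product of these factors for a walk $\mathfrak c$, and let $|\mathfrak c|$ be its length. For $x,y$ inside edges, define
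$$k_s(x,y)=\sum_{\mathfrak c:\,x\to y}w(\mathfrak c)\,\mathsf g_s(|\mathfrak c|),\qquad\mathsf g_s(\xi)=(4\pi s)^{-1/2}e^{-\xi^2/(4s)}.$$

The walks with $n$ vertex visits have total absolute weight at most $C^{n+1}$. Their length is at least $\max\{d(x,y),(n-1)\underline\ell\}$. Since
$$|\mathsf g_s^{(j)}(\xi)|\le C_js^{-(1+j)/2}e^{-\xi^2/(5s)},$$
the series converges with all its derivatives up to the endpoints of the edges, and (2.1) holds. Each term solves the heat equation in $x$ and in $y$.

Fix $y$, and let $F_\beta(\xi)$ be the sum of $w(\mathfrak c)\mathsf g_s(|\mathfrak c|+\xi)$ over the walks from $\nu_i$ to $y$ that start along $\Gamma_\beta$. For $x\in\Gamma_\alpha$ at a small distance $\xi$ from $\nu_i$,
$$k_s(x,y)=F_\alpha(-\xi)-F_\alpha(\xi)+2\sum_\beta\gamma_{i\beta}F_\beta(\xi).$$
The value at $\xi=0$ does not depend on $\alpha$, and the derivatives there satisfy (1.1).

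Similarly, fix $x$, and define $\tilde F_\alpha$ using the walks from $x$ that end at $\nu_i$ along $\Gamma_\alpha$. For $y\in\Gamma_\beta$ at a small distance $\xi$ from $\nu_i$,
$$k_s(x,y)=\tilde F_\beta(-\xi)-\tilde F_\beta(\xi)+2\gamma_{i\beta}\sum_\alpha\tilde F_\alpha(\xi).$$
This satisfies (1.2), and the derivatives at $\xi=0$ sum to zero over $\beta$.

For smooth $f$ supported away from the vertices, $\int k_s(\cdot,y)f(y)\,dy$ is thus a classical solution with initial value $f$. By uniqueness and density, $k_s$ is the kernel of $P_s$. It is nonnegative by comparison.

Finally, $\sqrt s\,k_s(y,y)$ has a positive limit as $s\to0$, also for one-sided values at a vertex. The strong maximum principle in the edges, Hopf's lemma combined with (1.1), and the connectedness of $\Gamma$ give $k_s>0$. ∎
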